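# Optimal detection of heterogeneous and heteroscedastic mixtures in correlated noise

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the detection of rare signals that change both the mean and the variance of correlated Gaussian observations. In the sparse regime we give a necessary and sufficient condition for detectability that holds for every correlation matrix with a bounded inverse. The condition yields an explicit detection boundary for a class that includes long memory series. This boundary contains the known boundaries for independent noise and for pure mean shifts as special cases, but in general it is not a rescaling of either. In particular, a reduction in variance can by itself make sparse signals detectable. The dense boundary is unaffected by well-conditioned correlation. Higher criticism applied to the innovations is shown to be suboptimal, whereas a filtered version is optimally adaptive in the sparse regime, even when the stationary covariance is unknown.

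*Keywords*: Correlated noise; Detection boundary; Higher criticism; Likelihood ratio test; Optimal adaptivity; Sparsity

## 1. Introduction

Rare and weak effects are often sought in measurements that are ordered in time or space, such as surveillance series and genomic scans. Neighbouring measurements are then correlated, and an effect may alter the variability of a measurement as well as its level. Cai *et al.* (2011) found the detection boundary for such heteroscedastic effects in independent noise. In their Section 6.2 they formulated the correlated problem and left it open. We solve that problem here, with two aims:

(a) to determine when detection is possible, under as little structure on the correlation as we can;

(b) to construct tests that reach this limit without knowing the signal parameters.

The model is as follows. Let $Z\sim N(0,\Sigma)$, where $\Sigma=\Sigma_n$ is an $n\times n$ correlation matrix. Let $B_1,\dots,B_n$ be independent Bernoulli$(\varepsilon)$ variables, independent of $Z$. We test $H_0:X=Z$ against

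$$H_1^{(n)}:\quad X_k=(1-B_k)Z_k+B_k(A+\sigma Z_k),\qquad 1\le k\le n. \tag{1}$$

Each $X_k$ then has law $(1-\varepsilon)N(0,1)+\varepsilon N(A,\sigma^2)$. Write $\mathrm{Err}_n$ for the smallest possible sum of type I and type II error probabilities, which is attained by the likelihood ratio test (LRT). We use the calibrations

$$\varepsilon=n^{-\beta},\quad A=\sqrt{2r\log n},\qquad \tfrac12<\beta<1,\ r\ge0\quad\text{(sparse case)}, \tag{2}$$

$$\varepsilon=n^{-\beta},\quad A=n^{-r},\qquad 0<\beta<\tfrac12,\ r>0\quad\text{(dense case)}. \tag{3}$$

For independent noise and $\sigma=1$, the boundary is due to Ingster (1997) and to Donoho and Jin (2004), who also proved the adaptivity of higher criticism. The results of Cai *et al.* (2011) for general $\sigma$ were extended to other mixtures by Cai and Wu (2014) and Kotekal (2021). Ditzhaus and Janssen (2018) gave exact criteria that apply on the boundary itself. All of these works assume independent observations.

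For correlated noise, the closest work is Hall and Jin (2010). They took $\sigma=1$ and introduced innovated higher criticism. Under polynomial off-diagonal decay they bounded the boundary in terms of the diagonal of $\Sigma^{-1}$, and their bounds match for Toeplitz matrices. Kotekal and Gao (2021) obtained minimax rates under equicorrelation, and Chhor *et al.* (2022) treated known unequal noise variances. In these three papers the signal changes only the mean.

When $\sigma\ne1$, a signal also rescales the part of $Z_k$ that can be predicted from the other coordinates. The prediction therefore carries information, in addition to the prediction error. This produces a new boundary and calls for new tests. It also means that two matrices whose inverses have the same diagonal can have different boundaries.

Section 2 presents the boundaries and the general criterion behind them. Section 3 treats adaptive tests, and Section 4 discusses the scope of the results. The theorems are proved in Appendix A and the lemmas in Appendix B.

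## 2. Detection boundary

Put $\Omega=\Sigma^{-1}$ and $\omega_k=\Omega_{kk}\ge1$. Under $H_0$, the conditional law of $X_k$ given the other coordinates is $N\{m_k(X),1/\omega_k\}$, where $m_k(x)=-\omega_k^{-1}\sum_{j\ne k}\Omega_{kj}x_j$. The standardized innovation and prediction are

$$U_k(x)=\sqrt{\omega_k}\,\{x_k-m_k(x)\},\qquad V_k(x)=m_k(x)/\sqrt{1-1/\omega_k},$$

with $V_k=0$ if $\omega_k=1$. A signal at $k$ leaves $V_k$ unchanged and replaces $U_k$ by

$$\sqrt{\omega_k}A+\sigma U_k+c_kV_k,\qquad c_k=(\sigma-1)\sqrt{\omega_k-1}. \tag{4}$$

### 2.1. Detection boundary in the sparse case

We use the following conditions, in which $K$ and $\omega$ are constants and $\|\cdot\|$ is the operator norm.

* **(C1)** $\|\Omega\|\le K$.
* **(C2)** $\max_k\omega_k\le\omega+o(1)$, and at least half of the $\omega_k$ exceed $\omega-o(1)$.
* **(C3)** For each $\eta>0$, $\max_j\#\{k:|\Sigma_{jk}|>\eta\}=n^{o(1)}$.

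All three hold for a stationary sequence whose spectral density $s$, normalized to have mean 1, is bounded away from 0. Condition (C3) follows from the Riemann–Lebesgue lemma. Condition (C2) holds with $\omega=(2\pi)^{-1}\int_{-\pi}^{\pi}1/s$, because the error variance of interpolation from a growing window decreases to $1/\omega$ (Kolmogorov, 1941). The density need be neither smooth nor bounded, so long memory is allowed.

Define

$$\kappa(t)=\frac1{1-t}-\sigma^2-\frac{(\omega-1)(\sigma-1)^2}{t},\qquad 
\rho^*(\beta;\sigma,\omega)=\frac1\omega\max_{1/2\le t\le\beta}(\beta-t)\,\kappa(t). \tag{5}$$

The function $\kappa$ is increasing, so $\rho^*>0$ exactly when $\kappa(\beta)>0$.

**Theorem 1.** Fix $\sigma>0$, use calibration (2) and assume (C1)–(C3).

(a) If $r<\rho^*(\beta;\sigma,\omega)$, then $\mathrm{Err}_n\to1$. This part does not need (C3).

(b) If $r>\rho^*(\beta;\sigma,\omega)$, or if $r=0$ and $\kappa(\beta)<0$, then $\mathrm{Err}_n\to0$.

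For $\omega=1$, the maximum in (5) is attained at the point of $[\frac12,\beta]$ that is nearest to $1-\sqrt{1-\beta}/\sigma$. This gives back expressions (8) and (9) of Cai *et al.* (2011). For $\sigma=1$ we obtain the boundary of Hall and Jin (2010), with no assumption on the rate of decay.

In the remaining cases the last term of $\kappa$ matters. Heteroscedasticity alone is detectable for some $\beta>\frac12$ as soon as

$$\sigma^2+2(\omega-1)(\sigma-1)^2>2.$$

Under independence this requires $\sigma>\sqrt2$, but for $\omega>2$ it also holds for small $\sigma$. For example, take a first-order autoregression with squared lag 1 correlation $3/5$, so that $\omega=4$, and let $\beta=0.6$. Signals with $\sigma=1$ are undetectable for $r<0.025$, whereas signals with $\sigma=\frac14$ are detectable at $r=0$.

Without (C3), the boundary is no longer determined by $\omega$.

**Theorem 2.** Fix $\sigma>0$, use calibration (2) and assume (C1) and (C2). If $r>\rho^*(\beta;\sigma,1)/\omega$, then $\mathrm{Err}_n\to0$. If $r<\rho^*(\beta;\sigma,1)/\omega$ and $\max_k|m_k(Z)|=o_P(\sqrt{\log n})$, then $\mathrm{Err}_n\to1$.

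Under (C1) and (C2), the transition therefore lies between $\rho^*(\beta;\sigma,\omega)$ and $\rho^*(\beta;\sigma,1)/\omega$, and both extremes occur. The second occurs when all correlations equal a constant $a\in(0,1)$, since then $\omega=1/(1-a)$ and $\max_k|m_k(Z)|=O_P(1)$.

### 2.2. Detection boundary in the dense case

Here well-conditioned correlation leaves the boundary for independent noise unchanged.

**Theorem 3.** Fix $\sigma>0$, use calibration (3) and assume that $\|\Omega\|\le K$ and $\|\Sigma\|\le K$. If $\sigma\neq1$ or $r<\frac12-\beta$, then $\mathrm{Err}_n\to0$. If $\sigma=1$ and $r>\frac12-\beta$, then $\mathrm{Err}_n\to1$.

### 2.3. An exact criterion, valid also on the boundary

Theorems 1 and 2 follow from a result that needs only (C1) and no calibration. For fixed $b\ge2$, let $\Theta_n(b)$ be the set of $\theta=(\varepsilon,A,\sigma)$ with

$$0<\varepsilon\le n^{-1/2-1/b},\qquad |A|\le b\sqrt{\log n},\qquad 1/b\le\sigma\le b.$$

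Let $T_kz$ be $z$ with $z_k$ replaced by $A+\sigma z_k$. The density of $T_kZ$ with respect to the law of $Z$ is

$$L_k(x)=\frac1\sigma\exp\Big(\frac{\omega_k}2\Big[\{x_k-m_k(x)\}^2-\Big\{\frac{x_k-A}\sigma-m_k(x)\Big\}^2\Big]\Big).$$

Define

$$f_k=\frac{\varepsilon L_k}{1+\varepsilon L_k},\qquad h(x)=\varepsilon\sum_kf_k(T_kx),\qquad W=\sum_k(f_k-\varepsilon),\qquad G=W+h. \tag{6}$$

**Theorem 4.** Assume (C1), and consider any sequence of parameters in $\Theta_n(b)$.

(a) $\mathrm{Err}_n\to1$ if and only if $h(Z)\to0$ in probability.

(b) $\mathrm{Err}_n\to0$ if and only if $h(Z)\to\infty$ in probability. In that case both error probabilities of the test $G(X)>h(X)/2$ tend to 0.

For $\Sigma=I$ this amounts to the Hellinger criterion; compare Ditzhaus and Janssen (2018), theorem 2.1. In general the index $h(Z)$ must be kept random, much as Hellinger processes are in filtered experiments (Jacod and Shiryaev, 2003). Its mean depends on $\Sigma$ only through the $\omega_k$, so the mean cannot distinguish the settings of theorems 1 and 2.

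## 3. Higher criticism and its optimal adaptivity

Throughout, $\ell_n=\lceil\log n\rceil$ and $\bar\Phi=1-\Phi$ is the standard normal survival function.

### 3.1. Unknown stationary covariance

By expression (4), a signal is best seen in a combination of $U_k$ and $V_k$ that depends on the unknown parameters. For a stationary series, any such combination is close to a finite linear filter. We therefore maximize higher criticism over filters.

Fix an enumeration of the non-zero, finitely supported rational sequences. Among the first $\ell_n$ of them, retain those supported in $[-\ell_n,\ell_n]$. For a retained filter $a$, put $Y_k=\sum_ja_jX_{k+j}$ for $\ell_n<k\le n-\ell_n$. With $n'=n-2\ell_n$ and $\hat s^2=\sum_k Y_k^2/n'$, let

$$\mathrm{HC}(a)=\max_{x\in\mathbb N,\ 1\le x\le\sqrt{2\log n}}\frac{\#\{k:Y_k>x\hat s\}-n'\bar\Phi(x)}{\sqrt{n'\bar\Phi(x)}}.$$

The test rejects when $\max_a\mathrm{HC}(a)\ge\ell_n^3$. It uses none of $\beta$, $r$, $\sigma$ and $\Sigma$.

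**Theorem 5.** Let $Z$ be stationary, with a fixed spectral density that takes values in $[1/K,K]$. For the parameters in theorem 1(b), both error probabilities of this test tend to 0.

### 3.2. Known general covariance

Consider the grid of $\theta$ with

$$\varepsilon\in\{e^{-1},\dots,e^{-\ell_n}\},\qquad A\in\ell_n^{-1/2}\mathbb Z\cap[-\ell_n,\ell_n],\qquad \sigma\in\ell_n^{-1}\mathbb Z\cap(0,\ell_n^{1/2}].$$

At each grid point form $G^*=G/\sqrt{1+h}$ and divide it by $\{1+E\,G^*(Z)^2\}^{1/2}$. Add the three statistics

$$\mathbf 1^{\mathrm T}\Omega X,\qquad X^{\mathrm T}\Omega X-n,\qquad \sum_kU_k(X)^2-n, \tag{7}$$

each divided by its null standard deviation. Reject when any of these statistics exceeds $\ell_n^{5/2}$ in absolute value.

**Theorem 6.** The type I error of this test is at most $6/\ell_n$. Under (C1), its power tends to 1 along every sequence in $\Theta_n(b)$ for which $h(Z)/\ell_n^5\to\infty$ in probability. Its power also tends to 1 throughout the detectable regions of theorems 1–3.

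### 3.3. Comparison with higher criticism on the innovations

The method of Hall and Jin (2010) applies higher criticism to a banded version of the $U_k$. Let

$$\mathrm{HC}^U(x)=\sup_t\frac{|\#\{k:U_k(x)>t\}-n\bar\Phi(t)|}{\sqrt{n\bar\Phi(t)\Phi(t)}}.$$

**Theorem 7.** Assume (C1), (C2) and calibration (2), and suppose that the rows of $\Omega$ have a bounded number of non-zero entries. Let $\sigma>1$ and $\tilde\sigma^2=\sigma^2+(\omega-1)(\sigma-1)^2$. If $r<\rho^*(\beta;\tilde\sigma,1)/\omega$, then $\mathrm{HC}^U(X)-\mathrm{HC}^U(Z)\to0$ in probability under model (1).

So the test $\mathrm{HC}^U\ge x_n$ has vanishing power whenever $P\{\mathrm{HC}^U(Z)\ge x_n-1\}\to0$. For $\omega>1$, the bound in theorem 7 is strictly larger than $\rho^*(\beta;\sigma,\omega)$ whenever it is positive, because $1/t>1$ in (5). The table gives the critical values of $r$ for $\beta=0.6$ and $\sigma=1.2$.

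| Setting | Critical $r$ |
|---|---|
| Independent noise | 0.056 |
| Equicorrelated noise, $\omega=4$ | 0.014 |
| Autoregression, $\omega=4$: $\mathrm{HC}^U$ fails below | 0.011 |
| Autoregression, $\omega=4$: detection boundary | 0.0083 |

## 4. Discussion

Condition (C1) excludes nearly singular correlation, and the dense result also bounds the largest eigenvalue of $\Sigma$. Theorem 4 tells whether the error is asymptotically 0, 1 or neither, but it does not give the limiting law of the LRT. We do not claim that the factor $\ell_n^5$ in theorem 6 is the smallest possible cost of adaptation. The thresholds in Section 3 are chosen for the proofs and are conservative.

## Appendix A: Proofs

### A.1. Notation and three lemmas

In this subsection, in Appendix A.2 and in Appendices B.1–B.3 we assume (C1) and take parameters in $\Theta_n(b)$, so that $n\varepsilon^2\le n^{-2/b}$. The constant $C$ depends only on $b$ and $K$, and $C_\delta$ may also depend on $\delta$. A function written without an argument is evaluated at $Z$. Put $\chi_k=1-f_k$ and

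$$D_k(z)=A+(\sigma-1)z_k,\qquad d_k(x)=x_k-(x_k-A)/\sigma,\qquad \Lambda(z)=\sqrt{\log n}+\|z\|_\infty .$$

Then $d_k(T_kz)=D_k(z)$, $|D_k|\le b\Lambda$, $|d_k|\le b^2\Lambda$ and $\Lambda(T_kz)\le(1+b)\Lambda(z)$. Also $E\Lambda^j=O\{(\log n)^{j/2}\}$ for fixed $j$. Since $E\exp(\|Z\|_\infty^2/4)\le\sqrt2\,n$, Jensen's inequality gives

$$E\exp(t\Lambda^2)\le2n^{10t},\qquad 0\le t\le1/8. \tag{8}$$

We have $\log L_k(x)=-\log\sigma+d_k(x)(\Omega x)_k-\omega_kd_k(x)^2/2$. Hence

$$\log L_k(x+y)-\log L_k(x)=d_k(x)(\Omega y)_k\qquad\text{if }y_k=0. \tag{9}$$

Expanding the Gaussian density in the same way shows that, with signals exactly on a set $S$, the likelihood ratio is

$$L_S=e^{-\Xi_S}\prod_{k\in S}L_k,\qquad \Xi_S=\sum_{j<k,\ j,k\in S}\Omega_{jk}d_jd_k. \tag{10}$$

Let $p(s)=e^s/(1+e^s)$, so that $f_k=p\{\log(\varepsilon L_k)\}$. We use the bounds $0\le p'\le p\le1$, $|p''|\le p$ and $p(s+s')\le e^{|s'|}p(s)$. Note also that $Ef_k\le\varepsilon$.

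Set $\eta=1/(20b^5)$ and $N_k=\{j:|\Omega_{jk}|>\eta\}$. Then $k\in N_k$, and $|N_k|\le N=K^2/\eta^2$ because $\sum_j\Omega_{jk}^2\le K^2$. Let $\Omega^\circ$ be $\Omega$ with its diagonal set to 0. Let $\Omega^{\rm f}$ be $\Omega$ with the entries $j\in N_k$ set to 0. Then $\|\Omega^\circ\|\le K$ and $\|\Omega^{\rm f}\|\le K+NK$.

The following lemmas are proved in Appendix B.

**Lemma 1.** There are functions $\alpha_j\ge0$ with $\sum_j\alpha_j(z)^2\le Cn\varepsilon^2\Lambda(z)^8$ such that, whenever $\|y\|_\infty\le b\Lambda(z)$,
$$|h(z+y)-h(z)|\le\sum_{j:y_j\ne0}\alpha_j(z).$$

**Lemma 2.** Fix $\delta\in(0,1]$. With $C$ not depending on $\delta$,
$$\limsup_{n\to\infty} E\Big[\frac{1}{\delta+h}\Big\{\sum_kf_k^2+\varepsilon\sum_j\sum_{k\in N_j}f_k(T_jZ)+G^2\Big\}\Big]\le C.$$

**Lemma 3.** Let $X$ follow model (1) with parameter $\theta\in\Theta_n(b)$. Let the functions in (6) be formed with a possibly different $\theta'\in\Theta_n(b)$. Put $S=\{k:B_k=1\}$, let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by $X_j$, and put $J=\sum_{j\in S}\sum_{k\in N_j}f_k(Z^{(j)})$. Then $h(X)=h(Z)+o_P(1)$, $f_j(X)=\{1+o_P(1)\}f_j(Z^{(j)})$ uniformly in $j\in S$, and
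$$W(X)=W(Z)+\{1+o_P(1)\}J+o_P\big(\sqrt{1+h(Z)}\big).$$
The same expansion consequently holds for $G$.

### A.2. Proof of theorem 4

We use lemma 3 with $\theta'=\theta$. Lemma 2 and Markov's inequality give, for all $\delta\in(0,1]$ and $x>0$,

$$\limsup P\{|G|>x\sqrt{\delta+h}\}\le C/x^2,\qquad \limsup P\{J>x(\delta+h)\}\le C/x. \tag{11}$$

Also $J\ge J_0=\sum_{j\in S}f_j(T_jZ)$. Given $Z$, the sum $J_0$ has mean $h$ and variance at most $h$.

We first bound $\mathrm{Err}_n$ from below. Let $\mathrm{LR}$ be the likelihood ratio, and put $\Xi=\Xi_S(X)$. By (10) and Bayes's formula,

$$E\Big[e^{\Xi}\prod_{k\in S}\chi_k(X)\,\Big|\,X\Big]=\frac{\prod_k\{1-\varepsilon+f_k(X)\}}{\mathrm{LR}(X)}\le\frac{e^{W(X)}}{\mathrm{LR}(X)}.$$

Now $\mathrm{Err}_n=E\min\{1,1/\mathrm{LR}(X)\}$, and $\min(1,\cdot)$ is concave. Therefore

$$\mathrm{Err}_n\ge E\min\Big\{1,\ e^{\Xi-W(X)}\prod_{k\in S}\chi_k(X)\Big\}. \tag{12}$$

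Here $\Xi=\sum_{j<k}\Omega_{jk}D_jD_kB_jB_k$. Given $Z$, its mean is $\varepsilon^2D^{\mathrm T}\Omega^\circ D/2$, which is at most $Cn\varepsilon^2\Lambda^2$ in absolute value. Centring the $B_k$ shows that its conditional variance is at most

$$\varepsilon^3\sum_jD_j^2(\Omega^\circ D)_j^2+\varepsilon^2\sum_{j<k}\Omega_{jk}^2D_j^2D_k^2\le Cn\varepsilon^2\Lambda^4.$$

Thus $\Xi=o_P(1)$. We now prove the four implications.

*Suppose that $h\to0$ in probability.* Since $\delta$ in (11) is arbitrary, $G(Z)$ and $J$ are $o_P(1)$. As $W\le G$, lemma 3 gives $W(X)\le o_P(1)$ and $\sum_{k\in S}f_k(X)=o_P(1)$. Then (12) gives $\mathrm{Err}_n\to1$.

*Suppose that $h\to\infty$ in probability.* Then $G(Z)/h\to0$ by (11), and $J_0/h\to1$ by Chebyshev's inequality. Lemma 3 gives $G(X)/h(X)\ge1-o_P(1)$. So both errors of the stated test vanish.

*Suppose that $h$ does not tend to $\infty$.* Along a subsequence, $P(h\le M)\ge c>0$ for some $M$. When $h\le M$, at most $4M/\varepsilon$ indices have $f_j(T_jZ)>\frac14$. So, with probability at least $ce^{-5M}$ for large $n$, we have $h\le M$ and none of these indices lies in $S$. On this event, apart from a set of vanishing probability, $f_j(X)\le\frac12$ for all $j\in S$. Hence $\prod_{j\in S}\chi_j(X)\ge\exp\{-2\sum_{j\in S}f_j(X)\}$. By (11) and lemma 3, this sum and $W(X)$ are bounded above in probability on $\{h\le M\}$. So (12) keeps $\mathrm{Err}_n$ away from 0 along the subsequence.

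*Suppose that $h$ does not tend to 0.* Along a subsequence, $P(h\ge c)\ge c>0$. With $G^*=G/\sqrt{1+h}$, the variable $G^*(Z)$ is tight by (11), and lemma 3 gives

$$G^*(X)\ge G^*(Z)+\frac{J_0}{2\sqrt{1+h}}-o_P(1).$$

The Paley–Zygmund inequality gives $P(J_0\ge h/2\mid Z)\ge h/\{4(1+h)\}$. The non-negative middle term therefore exceeds a positive constant with probability bounded away from 0. It follows that $E\arctan G^*(X)-E\arctan G^*(Z)$ stays above a positive constant. So does the total variation distance $1-\mathrm{Err}_n$. ∎

### A.3. Proof of theorems 1 and 2

By (4), $h=\varepsilon\sum_kp(\lambda_k)$, where

$$\lambda_k=\log(\varepsilon/\sigma)+\tfrac12\{(\sqrt{\omega_k}A+\sigma U_k+c_kV_k)^2-U_k^2\}. \tag{13}$$

**Undetectable regions.** If $r<\rho^*$, choose $t\in[\frac12,\beta)$ with $\kappa(t)>0$ and $\omega r<(\beta-t)\kappa(t)$. Put $q=(1-t)/t\in(0,1]$, so that $p(\lambda)\le e^{q\lambda}$. Let $\kappa_k$ be $\kappa(t)$ with $\omega_k$ in place of $\omega$; then $\kappa_k\ge\kappa(t)-o(1)$.

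Weighting by $e^{-qU_k^2/2}$ turns $U_k$ into an $N(0,t)$ variable and contributes a factor $\sqrt t$. A Gaussian integral then gives

$$Ee^{q\lambda_k}=\Big(\frac\varepsilon\sigma\Big)^q\Big\{\frac t{(1-t)\kappa_k}\Big\}^{1/2}\exp\Big(\frac{\omega_kA^2}{2t\kappa_k}\Big).$$

Hence $Eh\le n^{\{t-\beta+\omega r/\kappa(t)\}/t+o(1)}$, which tends to 0 algebraically. Theorem 4 gives theorem 1(a).

For the second claim of theorem 2, let $h^0$ be $h$ with every $c_k$ in (13) replaced by 0. The same calculation shows that $Eh^0\to0$ algebraically. We have $c_kV_k=(\sigma-1)\sqrt{\omega_k}\,m_k=o_P(\sqrt{\log n})$ uniformly in $k$, and $\max_k|U_k|=O_P(\sqrt{\log n})$. So each $\lambda_k$ changes by $o_P(\log n)$, uniformly in $k$. Thus $h\le n^{o_P(1)}h^0\to0$ in probability.

**Detectable regions.** Put $c=(\sigma-1)\sqrt{\omega-1}$. For $w=(u,v)$, define

$$y=\sqrt{\omega r}+\sigma u+cv,\qquad \varphi_0(w)=1-\beta-u^2-v^2,\qquad \varphi_1(w)=1-2\beta+y^2-2u^2-v^2.$$

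**Lemma 4.** For the parameters in theorem 1(b), there is a $w\ne0$ with $\varphi_0(w)>0$ and $\varphi_1(w)>0$. We can take $v=0$ if $c=0$, and also if $r>\rho^*(\beta;\sigma,1)/\omega$.

Fix such a $w$, which has $|w|^2<\frac12$, and put $Y_k=(uU_k+vV_k)/|w|$. We consider only the $n/2$ or more indices with $\omega_k\ge\omega-o(1)$. For these, $Y_k$ is standard normal, and it is a linear combination of $Z_k$ and $U_k$ with bounded coefficients. Since $\mathrm{cov}(U_j,Z_k)=0$ for $j\ne k$,

$$|\mathrm{cov}(Y_j,Y_k)|\le C(|\Sigma_{jk}|+|\Omega_{jk}|).$$

When $v=0$ the term $|\Sigma_{jk}|$ is absent, and (C3) is not needed.

Fix a small $\gamma>0$. Each $Y_j$ has correlation above $\gamma$ with only $n^{o(1)}$ others. Let $n_0=\lceil n^{|w|^2}\rceil$. By greedy selection, we can form at least $n/(4n_0)$ disjoint groups of size $n_0$ in which all correlations are at most $\gamma$.

By the inequality of Slepian (1962), the maximum of the $Y_k$ in a group is stochastically no smaller than that of $n_0$ standard normal variables with common correlation $\gamma$. So it exceeds $(1-\gamma)|w|\sqrt{2\log n}$ with probability tending to 1, uniformly over groups. Put $w_k=(U_k,V_k)/\sqrt{2\log n}$. By a union bound, all members of the group have $|w_k|\le(1+\gamma)|w|$ with probability tending to 1. On both events, the maximizing index satisfies

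$$|w_k-w|^2\le\{(1+\gamma)^2-2(1-\gamma)+1\}|w|^2\le5\gamma.$$

By Markov's inequality, at least half of the groups contain such an index, with probability tending to 1.

For these indices, (13) gives $\lambda_k/\log n\ge\varphi_1(w)-\varphi_0(w)-O(\sqrt\gamma)-o(1)$. Since $p(\lambda)\ge\min(1,e^\lambda)/2$, we obtain

$$h\ge n^{\min\{\varphi_0(w),\varphi_1(w)\}-O(\sqrt\gamma)-o(1)}$$

with probability tending to 1. For small $\gamma$, $h$ therefore grows algebraically. Theorem 4 now gives theorem 1(b) and the first claim of theorem 2. ∎

### A.4. Proof of theorems 3 and 6

**Type I error.** There are at most $3\ell_n^4+3$ statistics, each with null second moment at most 1. Markov's inequality gives the bound $6/\ell_n$.

**Sparse case.** Since $h\le n\varepsilon$, the assumption gives $\varepsilon\ge1/n$ eventually. Choose a grid point $\theta'$ with $\varepsilon/e\le\varepsilon'\le\varepsilon$, $|A'-A|\le\ell_n^{-1/2}$ and $|\sigma'-\sigma|\le\ell_n^{-1}$. For large $n$, both $\theta$ and $\theta'$ lie in $\Theta_n(2b)$. A prime marks functions formed with $\theta'$.

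With probability tending to 1, all $|Z_k|$ and $|m_k(Z)|$ are at most $2\sqrt{\log n}$. On this event, the derivatives of $\log L'_k(T_kZ)$ are $O(\sqrt{\log n})$ in $A$ and $A'$, and $O(\log n)$ in $\sigma$ and $\sigma'$. So $f_k(T_kZ)$, $f'_k(T_kZ)$ and $f'_k(T'_kZ)$ agree up to constant factors.

Thus $h'$ is of the same order as $h$, and $J'$ is at least a constant multiple of $J_0=h\{1+o_P(1)\}$. Lemmas 2 and 3 give $G^{*\prime}(X)\ge c_0\sqrt h-O_P(1)$ for some $c_0>0$, and $E\,G^{*\prime}(Z)^2=O(1)$. So the power tends to 1. This covers the detectable regions of theorems 1 and 2, where $h$ grows algebraically.

**Dense case.** The statistics in (7) have variance $O(n)$ under both hypotheses. This is immediate for the linear statistic. For $X^{\mathrm T}MX$ with $\|M\|=O(1)$, the conditional variance given $B$ is $O(n)$. The conditional mean is

$$A^2B^{\mathrm T}MB+\tau^{\mathrm T}(M\circ\Sigma)\tau,\qquad \tau_k=1+(\sigma-1)B_k,$$

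where $\circ$ is the entrywise product. Since $\|M\circ\Sigma\|\le\|M\|$, this is a quadratic form of bounded norm in bounded independent variables, and it also has variance $O(n)$. It is therefore enough to find a statistic whose mean exceeds $\sqrt n$ by a power of $n$.

If $r<\frac12-\beta$, the linear statistic has mean at least $n\varepsilon A/K$, which suffices.

Now let $\sigma\ne1$. The quadratic statistics have $M_1=\Omega$ and $M_2=\Omega\,\mathrm{diag}(1/\omega_k)\,\Omega$, and $\mathrm{tr}(M_i\Sigma)=n$ for both. With $\mu_i=\mathrm{tr}(M_i)/n$,

$$E(X^{\mathrm T}M_iX)-n=n\varepsilon(\sigma-1)\{2+(\sigma-1)\mu_i\}+o(n\varepsilon).$$

If $\mu_1\le2$, the factor in braces is at least $2\min(\sigma,1)$ for $i=1$. Otherwise we use

$$1-1/\omega_k=\mathrm{var}\{m_k(Z)\}\le K\omega_k^{-2}\sum_{j\ne k}\Omega_{kj}^2,$$

which gives $\mu_2-\mu_1\ge(\mu_1-1)/K\ge1/K$. One of the two factors then has absolute value at least $|\sigma-1|/(2K)$. In both cases some mean is of order $n^{1-\beta}$, which suffices.

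Finally let $\sigma=1$ and $r>\frac12-\beta$. We use the comparison by added noise of Hall and Jin (2010). As $\Sigma-I/K$ is positive semidefinite, our experiment arises by adding independent noise to the one with covariance $I/K$. There the $\chi^2$-divergence is $\{1+\varepsilon^2(e^{KA^2}-1)\}^n-1$, which tends to 0. ∎

### A.5. Proof of theorem 5

Let $Y_1,\dots,Y_{n'}$ be jointly normal, with standard margins and correlation matrix $R$. The entrywise powers of $R$ have norm at most $\|R\|$. A Hermite expansion therefore gives, for square integrable $g$,

$$\mathrm{var}\Big\{\sum_kg(Y_k)\Big\}\le\|R\|\,n'\,\mathrm{var}\{g(Y_1)\}. \tag{14}$$

We scale each filter to have unit null variance, which does not change $\mathrm{HC}(a)$.

**Null hypothesis.** Each retained filter has $\|R\|\le K^2(2\ell_n+1)$. Put $\delta_n=\ell_n^{3/2}/\sqrt n$. By (14), $P(|\hat s-1|>\delta_n)=O(\ell_n^{-2})$.

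For $x\le\sqrt{2\log n}$ we have $\bar\Phi\{x(1\pm\delta_n)\}=\bar\Phi(x)\{1+O(\ell_n\delta_n)\}$. Consider the number of $Y_k$ above $x(1\pm\delta_n)$, centred and scaled as in $\mathrm{HC}(a)$. It has mean $O(\ell_n^{5/2})$ and variance $O(\ell_n)$, so it exceeds $\ell_n^3$ with probability $O(\ell_n^{-5})$. Summing over filters and thresholds gives a type I error of $O(1/\ell_n)$.

**Alternative hypothesis.** Take $w$ from lemma 4. Redefine $U_k$, $V_k$ and $\omega$ by predicting $Z_k$ from its $2\nu$ nearest neighbours only. For large fixed $\nu$ the new $\omega$ is close to the old, so $\varphi_0(w)$ and $\varphi_1(w)$ remain positive. In particular $y\neq0$.

Put $q=y^2+v^2$, and consider the filter $Y_k=(yU_k+vV_k)/\sqrt q$. By (4), $Y_k(T_kZ)$ equals $\sqrt{2q\log n}$ when $(U_k,V_k)=w\sqrt{2\log n}$. So it exceeds this level with probability at least $n^{-|w|^2-o(1)}$.

We have $\varphi_0(w)-(1-q)/2=\varphi_1(w)/2>0$. Hence there is a $q'\in(0,\min(q,1))$ with $\varphi_0(w)>(1-q')/2$. Let $x=\lfloor\sqrt{2q'\log n}\rfloor$, $x'=x(1+\delta_n)$ and $\pi_n=P\{Y_k(T_kZ)>x'\}$. Then, for some $\zeta>0$ and all large $n$,

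$$n\varepsilon\pi_n\ge n^{(1-q')/2+\zeta},\qquad n\bar\Phi(x)=n^{1-q'+o(1)}. \tag{15}$$

Normal tail exponents are continuous in the mean and variance. So (15) persists, with a smaller $\zeta$, for a nearby rational filter with support in $[-\nu,\nu]$. That filter is retained for all large $n$.

The signals alter at most $(2\nu+1)|S|$ of the $Y_k$, and so they change $\hat s^2$ by $O_P(\varepsilon\log n)=o_P(n^{-1/2})$. With probability tending to 1, $\hat s\le1+\delta_n$ and the signals are more than $2\nu$ apart. The count in $\mathrm{HC}(a)$ at $x$ is then at least $C_0-C_1+C_2$, where:

* $C_0=\#\{k:Y_k(Z)>x'\}$, which equals $n'\bar\Phi(x)+O_P(\ell_n^{5/2})\sqrt{n\bar\Phi(x)}$ as above;
* $C_1$ counts those of these indices that are within $\nu$ of $S$, so $EC_1\le(2\nu+1)n\varepsilon\bar\Phi(x)=o\{\sqrt{n\bar\Phi(x)}\}$;
* $C_2=\#\{k\in S:Y_k(T_kZ)>x'\}$.

The variable $Y_k(T_kZ)$ is a constant plus a fixed filter of $Z$. By (14), $C_2$ has mean $n'\varepsilon\pi_n$ and variance $O(n\varepsilon\pi_n)$. By (15), $\mathrm{HC}(a)$ grows algebraically. ∎

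### A.6. Proof of theorem 7

With probability tending to 1, no $U_k$ involves two signals. Let $\mathcal N(x)$ be the number of absolute values that are at least $x$ among $U_k(Z)$ and $U_k(T_jZ)$, as $(j,k)$ ranges over the pairs with $j\in S$ and $\Omega_{jk}\ne0$. Then

$$|\mathrm{HC}^U(X)-\mathrm{HC}^U(Z)|\le\sup_{x\ge0}\frac{\mathcal N(x)}{\sqrt{n\bar\Phi(x)/2}}.$$

For $k\ne j$ we have $U_k(T_jZ)=U_k+\Omega_{jk}D_j/\sqrt{\omega_k}$, with $U_k$ independent of $D_j$. The Cauchy–Schwarz inequality for $U_k$ and $(\Omega Z)_j-Z_j$ gives $\Omega_{jk}^2/\omega_k\le\omega_j-1$. Together with (4), this shows that every variable counted is normal, with absolute mean at most $\{\sqrt\omega+o(1)\}A$ and variance at most $\tilde\sigma^2+o(1)$.

By assumption there is a $t\in[\frac12,\beta)$ such that $\tilde\kappa=(1-t)^{-1}-\tilde\sigma^2$ and $\zeta=\beta-t-\omega r/\tilde\kappa$ are both positive. Identity (20) below gives $(1-t)q-(\sqrt q-\sqrt{\omega r})_+^2/\tilde\sigma^2\le\omega r/\tilde\kappa$. So, for $0\le q\le1$,

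$$E\mathcal N(\sqrt{2q\log n})\le n^{1-\beta-(\sqrt q-\sqrt{\omega r})_+^2/\tilde\sigma^2+o(1)}\le n^{(1-q)/2-\zeta+o(1)}.$$

Apply Markov's inequality on a finite grid of $q$ that contains 0 and 1 and has mesh at most $\zeta/2$. With probability tending to 1, $\mathcal N(\sqrt{2\log n})=0$ and, by monotonicity of $\mathcal N$, the supremum is at most $n^{-\zeta/4+o(1)}$. ∎

## Appendix B: Proofs of the lemmas

### B.1. Proof of lemma 1

Let $\lambda_k=\log\{\varepsilon L_k(T_kz)\}$ and $s_k=D_k(z)(\Omega^\circ y)_k$, and let $S$ be the support of $y$. By (9), $f_k\{T_k(z+y)\}=p(\lambda_k+s_k)$ for $k\notin S$. For $k\in S$ the two sides differ by at most 1. With $\gamma_k=p'(\lambda_k)D_k(z)$, Taylor's formula gives

$$|h(z+y)-h(z)|\le\varepsilon\Big\{|S|+|y^{\mathrm T}\Omega^\circ\gamma|+\tfrac12\sum_ks_k^2\Big\}.$$

Here $\sum_ks_k^2\le C\Lambda(z)^4|S|$. So we may take $\alpha_j(z)=C\varepsilon\{\Lambda(z)^4+\Lambda(z)|(\Omega^\circ\gamma)_j|\}$. The bound on $\sum_j\alpha_j^2$ follows from $\sum_k\gamma_k^2\le Cn\Lambda(z)^2$. ∎

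### B.2. Proof of lemma 2

Put $\psi=(\delta+h)^{-1/2}$. Both $\psi$ and $\psi^2$ are Lipschitz functions of $h$, so lemma 1 and the Cauchy–Schwarz inequality give

$$\varepsilon\sum_j|\psi^i(T_jZ)-\psi^i(Z)|\le C_\delta n\varepsilon^2\Lambda^4,\qquad i=1,2. \tag{16}$$

Recall that $f_j=\varepsilon L_j\chi_j$ and that $L_j$ is the density of $T_jZ$. Hence, for functions $0\le F_j\le N$,

$$E\Big(\psi^2\sum_jf_jF_j\Big)=E\Big\{\psi^2\varepsilon\sum_j(\chi_jF_j)(T_jZ)\Big\}+o(1). \tag{17}$$

Taking $F_j=f_j$ gives $E(\psi^2\sum_jf_j^2)\le E(\psi^2h)+o(1)\le1+o(1)$.

Next take $F_j=\sum_{k\in N_j}f_k$. The left-hand side of (17) is then at most $N+o(1)$, because $2f_jf_k\le f_j^2+f_k^2$. Since $f_k\le f_j+\chi_jf_k$, the second term in the lemma contributes at most $2N+o(1)$.

It remains to bound $E(\psi G)^2$. The identity used for this is modelled on the variance formula for point process innovations in Baddeley *et al.* (2008). Put

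$$a_k=\psi\chi_k,\qquad \bar a_k=a_k(T_kZ),\qquad g_k=\varepsilon(L_ka_k-\bar a_k)=\psi f_k-\varepsilon\bar a_k.$$

As $G=\sum_k\{f_k-\varepsilon\chi_k(T_kZ)\}$, inequality (16) shows that $\psi G-\sum_kg_k\to0$ in $L^2$. The pairs with $k\in N_j$ contribute to $E(\sum_k g_k)^2$ at most

$$N\sum_kEg_k^2\le2N\Big\{E\Big(\psi^2\sum_kf_k^2\Big)+n\varepsilon^2/\delta\Big\}\le2N+o(1).$$

For $k\notin N_j$, put $\tau_{jk}=\Omega_{jk}D_jD_k$ and $\Delta_{jk}=a_j(T_kT_jZ)-\bar a_j$. Expand $g_jg_k$ and change measure in each term, using (10) for the term that contains $L_jL_k$. This gives

$$Eg_jg_k=\varepsilon^2E\{(e^{\tau_{jk}}-1)(\bar a_j+\Delta_{jk})(\bar a_k+\Delta_{kj})+\Delta_{jk}\Delta_{kj}\}. \tag{18}$$

Since $0\le a_k\le\delta^{-1/2}$, the expression in braces differs from $\tau_{jk}\bar a_j\bar a_k$ by at most

$$C_\delta(\tau_{jk}^2e^{|\tau_{jk}|}+\Delta_{jk}^2+\Delta_{kj}^2).$$

We sum over the pairs with $k\notin N_j$, using three bounds.

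* The terms $\tau_{jk}\bar a_j\bar a_k$ make up a quadratic form in $\Omega^{\rm f}$, of absolute value at most $C_\delta n\Lambda^2$.
* We have $\sum\tau_{jk}^2\le Cn\Lambda^4$ and $|\tau_{jk}|\le b^2\eta\Lambda^2$.
* By (9) and lemma 1, $|\Delta_{jk}|\le C_\delta\{|\tau_{jk}|+\alpha_k(T_jZ)\}$. Hence $\sum\Delta_{jk}^2\le C_\delta n\Lambda^8$.

By (8) and the Cauchy–Schwarz inequality, the total is at most

$$C_\delta n\varepsilon^2E(\Lambda^8e^{b^2\eta\Lambda^2})\le C_\delta(\log n)^4\,n^{-2/b+1/(2b^3)}\to0.\qquad∎$$

### B.3. Proof of lemma 3

Put $y=X-Z$ and $\bar\varepsilon=n^{-1/2-1/b}$. Here $y_j=B_jD_j$, where $D_j$ is formed with $\theta$. Lemma 1 gives

$$E\{|h(X)-h(Z)|\mid Z\}\le\bar\varepsilon\sum_j\alpha_j\le Cn\bar\varepsilon^2\Lambda^4,$$

which proves the first claim.

Let $R=\Omega^{\rm f}y$ and $N(S)=\bigcup_{j\in S}N_j$. We have $E(R_k^2\mid Z)\le C\bar\varepsilon\Lambda^2+\bar\varepsilon^2(\Omega^{\rm f}D)_k^2$. So, for weights $0\le F_k\le1$ that depend only on $Z$,

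$$E\Big(\sum_kF_kR_k^2\,\Big|\,Z\Big)\le C\Lambda^2\Big(\bar\varepsilon\sum_kF_k+n\bar\varepsilon^2\Big). \tag{19}$$

**Indices in $N(S)$.** The sets $N_j$, $j\in S$, are disjoint except with probability $O(n\bar\varepsilon^2)$. The event $k\in N(S)$ has probability at most $N\bar\varepsilon$. It depends only on the $B_j$ with $j\in N_k$, and these do not enter $R_k$. So (19) gives

$$E\Big(\sum_{k\in N(S)}R_k^2\,\Big|\,Z\Big)\le Cn\bar\varepsilon^2\Lambda^2,$$

and hence $\Lambda\max_{k\in N(S)}|R_k|=o_P(1)$.

Suppose that the sets are disjoint, $j\in S$ and $k\in N_j$. Then $X$ and $Z^{(j)}$ agree on $N_k$, and (9) gives $\log L_k(X)-\log L_k(Z^{(j)})=d_k(X)R_k$. This is uniformly $o_P(1)$. That proves the second claim and shows that $\sum_{k\in N(S)}f_k(X)=\{1+o_P(1)\}J$.

**Indices outside $N(S)$.** Put $\xi_k=\log\{\varepsilon'L_k(Z)\}$ and $s_k=d_k(Z)R_k$. By (9), $f_k(X)=p(\xi_k+s_k)$ for $k\notin N(S)$.

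The sum $\sum_j|\Omega^{\rm f}_{kj}|B_j/\eta$ has independent terms in $[0,1]$ and mean at most $C\bar\varepsilon\sqrt n=Cn^{-1/b}$. By Chernoff's bound it exceeds $2b$ with probability $O(n^{-2})$. Also $\Lambda\le3\sqrt{\log n}$ with probability tending to 1. So, with probability tending to 1,

$$\max_k|s_k|\le2b^4\eta\Lambda^2\le b^{-1}\log n.$$

On this event $\sum_{k\in N(S)}p(\xi_k+s_k)\le n^{1/b}\sum_{k\in N(S)}f_k(Z)$. The last sum has mean at most $Nn\bar\varepsilon^2$, so the right-hand side is $o_P(1)$.

It remains to compare $\sum_kp(\xi_k+s_k)$, now taken over all $k$, with $\sum_kf_k(Z)$. With $\gamma_k=p'(\xi_k)d_k(Z)$, Taylor's formula gives

$$\Big|\sum_k\{p(\xi_k+s_k)-f_k(Z)\}\Big|\le|y^{\mathrm T}\Omega^{\rm f}\gamma|+Cn^{1/b}\Lambda^2\sum_kf_k(Z)R_k^2.$$

By (19) and $Ef_k\le\bar\varepsilon$, the second term is $O_P\{n^{-1/b}(\log n)^2\}$. For the first term,

$$E(|y^{\mathrm T}\Omega^{\rm f}\gamma|\mid Z)\le C\bar\varepsilon\Lambda\|\Omega^{\rm f}\gamma\|_1\le C\bar\varepsilon\sqrt n\,\Lambda^2\Big(\sum_kf_k^2\Big)^{1/2}.$$

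This is $o_P(\sqrt{1+h})$ by lemma 2. Adding the contributions of the two sets of indices gives the expansion of $W(X)$. ∎

### B.4. Proof of lemma 4

Suppose that no $w$ makes both functions positive. Then $\varphi_1\le0$ on the closed disc $\{\varphi_0\ge0\}$, and $\varphi_0(0)>0$. For two quadratic functions with these properties, the S-lemma (Pólik and Terlaky, 2007) provides a $\mu\ge0$ such that $\varphi_1+\mu\varphi_0\le0$ on $\mathbb R^2$. Dividing by $2+\mu$ and putting $t=(1+\mu)/(2+\mu)\in[\frac12,1)$ gives

$$(1-t)y^2-u^2-tv^2\le\beta-t\qquad\text{for all }(u,v).$$

Taking $w=0$ shows that $t\le\beta$. Now put $s=\sigma^2+c^2/t$ and $(u,v)=(z/s)(\sigma,c/t)$. The left-hand side becomes $(1-t)(\sqrt{\omega r}+z)^2-z^2/s$. This is bounded above in $z$ only if $\kappa(t)=(1-t)^{-1}-s\ge0$, with strict inequality when $r>0$. When $\kappa(t)>0$,

$$\sup_z\{(1-t)(\sqrt{\omega r}+z)^2-z^2/s\}=\frac{\omega r}{(1-t)^{-1}-s}. \tag{20}$$

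Hence $\kappa(\beta)\ge0$ and $r\le\rho^*(\beta;\sigma,\omega)$, which contradicts the assumption.

If $c=0$, replacing $v$ by 0 decreases neither function. If $r>\rho^*(\beta;\sigma,1)/\omega$, run the argument with $c$ replaced by 0 and then set $v=0$; at $v=0$ the functions do not depend on $c$. Finally, a small change in $u$ ensures that $w\ne0$. ∎
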